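# Sparse Fine-Tuning of a Wide Random ReLU Network Is Learnable in Polynomial Time: A Nonlinear Quantile Regression Adapter

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse adapters change a few weights of a frozen model. In a deep network, a few large changes can implant a circuit that is hard to learn on its own. We prove that random frozen weights remove this obstacle.

Take a ReLU network with a fixed number $L\ge2$ of hidden layers, width $m$ and Gaussian hidden weights. Take any distribution of normalized inputs that does not depend on the weights. An adversary sees the weights and changes any $s$ of them by at most $B$ each. The new network is, up to a constant, the conditional mean of a response with noise scale $\sigma$. We give a polynomial-time adapter that uses $\mathrm{poly}(s,B,\sigma,1/\varepsilon,\log m)$ samples, provided the width exceeds a polynomial in the same quantities. At every quantile level, its pinball risk is within $\varepsilon$ of that of the best $\ell_1$-bounded head on the fine-tuned network.

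No linear model of polynomial dimension approximates all these targets. If learning parity with noise is hard, the guarantee becomes impossible when the frozen hidden weights are zero, when $O(m^{1+\beta})$ weights may change, or when the network is only assumed to be a conditional median.

## 1 Introduction

A common way to reuse a pretrained network is to freeze it and learn a sparse update (Guo et al., 2021). When the downstream task concerns tail risk, the quantity to learn is a conditional quantile. Anonymous (n.d.) proposed a quantile adapter of this kind. For an accurately pretrained linear model, they showed that its sample cost is governed by the sparsity and the logarithm of the dimension. Their motivation is deep networks, and they leave nonlinear models open.

The obstacle is computational. With $O(k^2)$ weights, a ReLU network computes any parity of $k$ bits, and learning parities from noisy labels is believed to be hard. A sparse update can place such a circuit inside the pretrained model. Linearizing the network avoids the difficulty only by excluding these updates. This leaves the following question:

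*Can a sparse adapter be learned efficiently when it creates new nonlinear features at several depths?*

For wide random networks the answer is yes, and the frozen weights are the reason. Each modified neuron below the top layer still feeds almost $m$ unchanged connections. Through them, its change reaches the output multiplied by a backpropagated signal that the learner can compute. Across separated inputs, this signal has a white-noise component specific to that neuron. Correlating the responses with it yields noisy labels for the hidden neuron itself. The deep problem then splits into one convex problem per neuron.

Our contributions are as follows.

- We design an adapter that extracts these labels, fits the neurons layer by layer, and ends with an $\ell_1$-constrained quantile regression.
- We prove polynomial time and sample bounds for every sparse update of a sufficiently wide Gaussian network of fixed depth, assuming the updated network gives the conditional mean up to a constant (Theorem 3.5). No restricted eigenvalue or density condition is needed. If the input distribution is spread out, every neuron below the top layer is recovered.
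- We show that linearized adapters fail on these targets. Assuming parity with noise is hard, we also show that the frozen weights, a limit on the sparsity and the condition on the mean cannot be dropped (Proposition 4.1).

### 1.1 Related Work

**Adapter-tuning strategy.** Much of the algorithmic theory of fine-tuning works in the kernel regime (Jacot et al., 2018; Malladi et al., 2023). The closest result beyond it is that of Dayi & Chen (2024). They learn a rank-one update of a network with one hidden layer under Gaussian inputs, and show that this can be easier than learning from scratch. We treat worst-case sparse updates in all layers and general inputs, but need a wide random base network. Our predictor reads the frozen activations from the side, as in Sung et al. (2022).

**Quantile regression and statistical analysis in transfer learning.** Sparse linear quantile regression was analyzed by Belloni & Chernozhukov (2011), and sparse linear transfer by Bastani (2021) and Li et al. (2022). Arunan (2026) and Fukuchi et al. (2026) give sample complexity bounds for adapters. Our concern is to achieve polynomial sample size and polynomial time together.

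**Learning deep networks.** Known algorithms for worst-case deep networks are polynomial only when the norm or size of the network is constant (Zhang et al., 2016; Chen et al., 2021). Under cryptographic assumptions, hardness persists for Gaussian inputs and slightly perturbed weights (Daniely et al., 2023).

We borrow several tools:

- matching losses for single neurons (Auer et al., 1995; Kakade et al., 2011);
- Stein's identity, used for networks by Janzamin et al. (2015);
- Gaussian conditioning (Bolthausen, 2014) and arc-cosine kernels (Cho & Saul, 2009);
- Hadamard-power eigenvalue bounds (Oymak & Soltanolkotabi, 2020);
- the counting of flipped gates (Allen-Zhu et al., 2019).

Reading an internal wire by correlation resembles differential power analysis (Kocher et al., 1999). To our knowledge, its use for fine-tuning is new.

### 1.2 Notations

Let $\phi(u)=\max(u,0)$, applied entrywise, and let $\mathbf 1_i$ be the $i$th basis vector. An unmarked norm is Euclidean for vectors and spectral for matrices. Constants $c,C$, and those in $O(\cdot)$, depend only on $L$. Running time counts arithmetic operations.

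## 2 Algorithm Development

### 2.1 Problem Setting

Inputs lie in the set $\mathcal X$ of unit vectors in $\mathbb R^d$ with first coordinate $1/\sqrt2$. This coordinate acts as a bias and makes all inner products nonnegative. The network has parameter $\theta=(W^1,\dots,W^L,a)$ and width $m$:
$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\phi(z^l),\qquad f(x;\theta)=a\cdot h^L.$$
Unless a parameter is displayed, these quantities refer to the known frozen parameter $\hat\theta_{\rm s}$. Write $f_0=f(\cdot\,;\hat\theta_{\rm s})$. The frozen gates and backpropagated signals are
$$D^l=\mathrm{diag}(1\{z^l_i>0\}),\qquad b^L=a,\qquad b^l=(W^{l+1})^\top D^{l+1}b^{l+1}.$$

The target data are i.i.d. pairs with $x\sim P$ and
$$y=f(x;\theta^\star)+\eta,\qquad \theta^\star=\hat\theta_{\rm s}+\delta^\star.$$
The pinball risk of a predictor $q$ is $\mathcal R_\tau(q)=\mathbb E\rho_\tau(y-q(x))$, where $\rho_\tau(u)=u(\tau-1\{u<0\})$.

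### 2.2 Quantile Regression Adapter via Hidden-Neuron Labels

The adapter is given bounds $s,B,\sigma\ge1$, defined in Section 3, and an accuracy $\varepsilon\in(0,1)$. For a large constant $C_0$, set
$$Q=\lceil C_0\,sB\sigma\log(m)/\varepsilon\rceil,\qquad K=Q^{L+4},\qquad \gamma=K^{-10},\qquad n=\gamma^{-20L}.$$
It uses three independent samples, of sizes $n$, $n^2$ and $n^7$. If a step is undefined, it returns $f_0$.

**Step 1: thinning.** In the first sample, let $I$ contain each index $t$ such that no earlier input is within distance $\gamma$ of $x_t$. Write $\langle F\rangle=\frac1n\sum_{t\in I}F_t$. Let $r_t$ be $y_t-f_0(x_t)$ clipped to $[-\gamma^{-6},\gamma^{-6}]$.

**Step 2: labels for neuron $i$ of layer $l$.** Define $\zeta\in\mathbb R^I$, a matrix $\Gamma$, the probe $p=\Gamma^{-1}\zeta$ and labels $\hat y$ as follows.

- For $l<L$, project $\mathbf 1_i$ onto the orthogonal complement of $\{h^l(x_t):t\in I\}$ and normalize it to a unit vector $\omega$. Let $\Gamma$ be $2/m$ times the Gram matrix of the vectors $(D^{l+1}b^{l+1})(x_t)$. Set
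$$\zeta_t=\omega\cdot b^l(x_t),\qquad \hat y_t=p_tr_t+h^l_i(x_t).$$
- For $l=L$, let $\Gamma$ be $2/m$ times the Gram matrix of the vectors $h^{L-1}(x_t)$. Set
$$\zeta_t=z^L_i(x_t),\qquad \hat y_t=p_t\big(r_t+a_ih^L_i(x_t)\big).$$

**Step 3: fitting the neurons.** Start with $\hat h^0=x$ and move up through the layers. For a nondecreasing link $\Phi$, consider the convex function on $\{\|w\|_1\le Q\}$ with gradient
$$\nabla(w)=\big\langle\big(\Phi(z^l_i+w\cdot\hat h^{l-1})-\hat y\big)\,\hat h^{l-1}\big\rangle.$$
Run the Frank–Wolfe method from $w=0$. That is, find the vertex $w'=\pm Q\mathbf 1_j$ minimizing $\nabla(w)\cdot w'$, and replace $w$ by $(1-\gamma^3)w+\gamma^3w'$. Stop when $\nabla(w)\cdot(w-w')\le\gamma$, or after $\gamma^{-5}$ steps. The result $\hat w$ defines $\hat u=z^l_i+\hat w\cdot\hat h^{l-1}$.

- For $l<L$, use $\Phi=\phi$ and put $\hat h^l_i=\phi(\hat u)$.
- For $l=L$, let $\varrho(u)=\min(1,\phi(u)/\gamma)$. For each odd multiple $\alpha$ of $\gamma$ in $[-Q,Q]$, use $\Phi=|\alpha|\varrho$ and the labels $\mathrm{sign}(\alpha)\hat y$. Keep the gate $\hat g_{i,\alpha}=\varrho(\hat u)$.

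**Step 4: quantile regression.** Use the inputs of the second sample as centers. Assign each point within $2\gamma$ of a center to the cell of its nearest center, and let $U$ be the remaining region. Build the following features, each set to zero outside its region and clipped to $[-K^3,K^3]$:

- on each cell, $1$ and all $b^l_i$;
- on $U$, the constant $1$, all $\hat h^l_i$ with $0\le l<L$, all $b^l_i(\hat h^l_i-h^l_i)$ with $1\le l<L$, and all $h^L_i$, $\hat g_{i,\alpha}z^L_i$ and $\hat g_{i,\alpha}\hat h^{L-1}_j$.

Consider $f_0$ plus a combination of these features with coefficient $\ell_1$-norm at most $n^3$. Return the predictor $\hat q_\tau$ of this form that minimizes the pinball loss on the third sample, to accuracy $\gamma$. This is a linear program, and it is the only step that depends on $\tau$.

## 3 Theoretical Analysis: Guarantees for the Deep Adapter

**Assumption 3.1 (Data Setting).** *$P$ is any distribution on $\mathcal X$ that does not depend on the frozen weights.*

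The inputs may therefore be normalized outputs of any fixed feature extractor.

**Assumption 3.2 (Frozen Network).** *The frozen weights are independent. The entries of $W^1$ are $N(0,1)$, those of $W^2,\dots,W^L$ are $N(0,2/m)$, and those of $a$ are uniform signs.*

In these units one neuron contributes order one to the output, while $f_0$ has order $\sqrt m$. If the output is divided by $\sqrt m$, the accuracy, the noise and the allowed change in $a$ must be divided by it too.

**Assumption 3.3 (Transferability Condition).** *The update satisfies $\|\delta^\star\|_0\le s$ and $\|\delta^\star\|_\infty\le B$. The conditional mean $\mathbb E[\eta\mid x]$ is an unknown constant $\mu$, and*
$$\mathbb E[\eta^2\mid x]\le\sigma^2\big(1+\max_{l,i}|h^l_i(x;\theta^\star)|\big)^2.$$

The update and the noise law may depend on the frozen weights. The update may touch every layer, and may be far larger than the weights it changes.

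**Definition 3.4 (Heads).** *A head is a function*
$$q(x)=f(x;\theta^\star)+v_0+\sum_{l=0}^{L-1}v^l\cdot h^l(x;\theta^\star)+\sum_iv^L_i\,a^\star_ih^L_i(x;\theta^\star),\qquad\|v\|_1\le B.$$

If $\eta$ is independent of $x$ and has $\tau$-quantile zero, the conditional quantile is the head with $v=0$. Heads also cover location–scale models whose scale is an $\ell_1$-bounded combination of the displayed terms.

**Theorem 3.5 (Learning Sparse Updates of a Deep Network).** *Fix $L\ge2$. There are constants $C_0$ and $C=O(L^2)$ with the following property. Suppose that Assumptions 3.1 and 3.2 hold and that $m\ge\max(d,Q^C)$. With probability at least $1-1/m$ over the frozen weights, the following holds for every target satisfying Assumption 3.3.*

*The adapter uses at most $Q^C$ samples and $\mathrm{poly}(m)$ time. With probability at least $1-1/m$ over the samples:*

*(i) For every $\tau\in(0,1)$,*
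$$\mathcal R_\tau(\hat q_\tau)\le\inf_{q\text{ a head}}\mathcal R_\tau(q)+\varepsilon.$$

*(ii) If every ball of radius $1/Q$ has $P$-mass at most $Q^{-C}$, then*
$$\mathbb E_x\big|\hat h^l_i(x)-h^l_i(x;\theta^\star)\big|\le\varepsilon\qquad\text{for all } i \text{ and all } l<L.$$

The sample size depends on the size of the network only through $\log m$. The sparsity may grow as a small power of $m$, where a search over supports would take time $m^{\Omega(s)}$. Part (ii) shows that the conditional mean reveals every feature below the top layer, including those on which the tail depends.

As a corollary, suppose the conditional quantile $q_\tau$ is a head and the conditional density is at least $\underline f$ within distance one of it. The excess risk at $x$ is $\int_{q_\tau}^{\hat q_\tau}(F_{y|x}(u)-\tau)\,du$. Hence
$$\mathbb E_x\min\{(\hat q_\tau-q_\tau)^2,1\}\le2\varepsilon/\underline f.$$

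## 4 Separations

**Could a linearized adapter do the same, and are the hypotheses needed?** Learning parity with noise (LPN) asks for a predictor, with error at most $1/10$, of an unknown parity of $k$ uniform bits. Each training label is flipped with probability $1/4$. No polynomial-time algorithm is known (Blum et al., 2003).

**Proposition 4.1.** *Fix $L\ge2$. For large $k$ there are an input distribution and $s,B,\sigma,m=\mathrm{poly}(k)$ that satisfy the conditions of Theorem 3.5 with $\varepsilon=1/100$, and for which the following hold.*

*(a) With probability $1-o(1)$ over the weights, for every linear function space $V$ of dimension below $2^{k-1}$, some admissible update gives $F=f(\cdot\,;\theta^\star)-f_0\neq0$ with $\mathrm{dist}_{L^2}(F,V)\ge\|F\|_{L^2}/4$.*

*(b) Replace the condition on $\mathbb E[\eta\mid x]$ by the condition that $0$ is a conditional median of $\eta$, not necessarily unique. Then any polynomial-time algorithm with guarantee (i) solves LPN in polynomial time.*

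*(c) The same conclusion holds under Assumption 3.3 if the frozen matrices $W^l$ are zero.*

*Moreover, for each fixed $\beta\in(0,1)$, a $\mathrm{poly}(m)$-time algorithm with guarantee (i) for Gaussian networks, $s=O(m^{1+\beta})$ and $B=O(m^\beta)$ also solves LPN in polynomial time.*

Part (a) applies to the span of all tangent features of the frozen network. The proof is in Appendix B.

## 5 Conclusion

A wide random frozen network exposes the hidden neurons of a sparse update, and this makes nonlinear quantile adaptation tractable. The result has clear limits. Its exponents are very large, and it does not give the minimax rate known for linear models. The output is a side network, not an estimate of $\delta^\star$. The frozen weights are random rather than trained. It remains open whether tractability extends up to sparsity $m^{1-o(1)}$.

## A Proof of Theorem 3.5

### A.1 Conventions and Side Networks

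We take $m\ge n^{100}$ and put $\lambda=\gamma^6$. Note that $n\ge\gamma^{-5L-30}$.

Call an event *likely* if it fails with probability at most $e^{-cQ^2}$. Since $Q\ge C_0\log m$, an intersection of $m^C$ likely events is likely. Suppose an event involving two independent random objects is likely. By Markov's inequality, it is then likely that the first object makes the event conditionally likely.

We use standard concentration inequalities (Vershynin, 2018). In particular, for a vector $X$ of independent standard Gaussians or uniform signs, the Hanson–Wright inequality gives
$$\Pr(|X^\top MX-\mathrm{tr}M|>t)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
The bounds $\|W^1\|\le3\sqrt m$ and $\|W^l\|\le4$ for $l\ge2$ are likely. Whenever we condition on a matrix, we assume its bound.

The *side network* of an update $\delta$, with rows $\delta^l_i$ and updated output weights $\bar a$, is
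$$\bar h^0=x,\qquad \bar u^l_i=z^l_i+\delta^l_i\cdot\bar h^{l-1},\qquad\bar h^l_i=\phi(\bar u^l_i),$$
$$S_\delta=\sum_{l=1}^{L-1}b^l\cdot(\bar h^l-h^l)+\bar a\cdot\bar h^L-a\cdot h^L.$$
Suppose all $|z^l_i|,|b^l_i|\le Q$. For any rows of $\ell_1$-norm at most $Q$, induction gives $|\bar u^l_i|\le(2Q)^l\le Q^{L+1}$. For admissible $\delta$, at most $s$ neurons contribute to $S_\delta$, so $|S_\delta|\le K/4$.

Round $\delta^\star$ and $\mu$ toward zero to multiples of $\gamma^6$, giving $\delta^\circ$ and $\mu^\circ$. Write $u^\circ,h^\circ,a^\circ,S^\circ$ for the side network of $\delta^\circ$. Under the same bounds, rounding changes each neuron by at most $K\gamma^6$ and changes $S$ by at most $K^2\gamma^6$. There are at most $e^{1/\gamma}$ pairs $(\delta^\circ,\mu^\circ)$ with $|\mu^\circ|\le K$.

Finally we list the possible outputs of Step 3. Let $\mathcal V_0$ be the input coordinates. Let $\mathcal U_l$ be the set of formulas
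$$z^l_i+\sum_{j=1}^T\pm Q\gamma^3(1-\gamma^3)^{T-j}\psi_j,\qquad i\le m,\quad T\le\gamma^{-5},\quad\psi_j\in\mathcal V_{l-1},$$
and let $\mathcal V_l=\phi\circ\mathcal U_l$. These sets of formulas are deterministic. From $|\mathcal U_l|\le m(2|\mathcal V_{l-1}|+1)^{\gamma^{-5}}$ we get
$$\log|\mathcal U_l|\le\gamma^{-5L-1}.\tag{1}$$

### A.2 Technical Lemmas

**Lemma A.1 (Gram Matrices).** *Fix at most $n$ inputs with pairwise distances above $\gamma$. For $1\le l\le L$, consider $2/m$ times the Gram matrix of the $h^l(x_t)$, and the same for the $(D^lb^l)(x_t)$. It is likely that all these matrices have diagonal entries in $[1/2,2]$ and smallest eigenvalue at least $\lambda$.*

*Proof.* For standard Gaussians $G,G'$ with correlation $t$, let
$$\kappa_0(t)=2\Pr(G>0,G'>0)=\tfrac12+\tfrac1\pi\arcsin t,\qquad \kappa_1(t)=2\mathbb E\phi(G)\phi(G')=\tfrac1\pi+\int_0^t\kappa_0.$$
Both equal $1$ at $t=1$.

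Fix inputs $x,x'$, and let $c_l\ge0$ be the cosine between $h^l(x)$ and $h^l(x')$. Write $\approx$ for equality up to $O(m^{-1/3})$. Given the lower layers, the neurons of layer $l$ are i.i.d. By Bernstein's inequality and induction, it is likely that
$$\tfrac2m\|h^l(x)\|^2\approx1,\qquad \tfrac2mh^l(x)\cdot h^l(x')\approx c_l\approx\kappa_1(c_{l-1}),\qquad\tfrac2m\mathrm{tr}\,D^l(x)D^l(x')\approx\kappa_0(c_{l-1}).$$

For the backward vectors, set $M_l=D^l(x)D^l(x')$ and $M_j=D^j(x)W^jM_{j-1}(W^j)^\top D^j(x')$ for $j>l$. Their inner product is $a^\top M_La$, and $\|M_j\|\le C$. The matrix $M_{j-1}$ is independent of $W^j$. By Hanson–Wright, it is likely that every row $w$ of $W^j$ has $w^\top M_{j-1}w\approx\frac2m\mathrm{tr}M_{j-1}$. Summing over the rows active at both inputs gives
$$\tfrac2m\mathrm{tr}M_j\approx\kappa_0(c_{j-1})\,\tfrac2m\mathrm{tr}M_{j-1}.$$
Hanson–Wright for $a$ then gives $\frac2ma^\top M_La\approx\prod_{j=l}^L\kappa_0(c_{j-1})$.

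For distinct inputs, $1-c_0\ge\gamma^2/2$. Since $\kappa_1'\ge1/2$ on $[0,1]$, we get $1-c_l\ge c\gamma^2$ in every layer. The matrix of cosines is positive semidefinite, and so are its entrywise powers. By Gershgorin's theorem, its $k$th entrywise power is at least $\frac12\mathrm{Id}$ once $k\ge C\gamma^{-2}\log n$.

Both $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients. Each has a coefficient of size at least $ck^{-5/2}$ in degree $k$ or $k+1$. Applied entrywise, each therefore yields a matrix with smallest eigenvalue at least $c(\gamma^{-2}\log n)^{-5/2}\ge2\lambda$. By the Schur product theorem, entrywise multiplication by a positive semidefinite matrix with unit diagonal preserves this bound. The approximation errors have spectral norm $O(nm^{-1/3})\le\lambda$. ∎

Next we inject vectors $e=(e^1,\dots,e^{L-1})$ into the frozen network:
$$z^1[e]=z^1,\qquad z^{l+1}[e]=W^{l+1}\big(\phi(z^l[e])+e^l\big),\qquad f[e]=a\cdot\phi(z^L[e]).$$
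The first-order changes are $\dot z^1=0$, $\dot h^l=D^l\dot z^l+e^l$ and $\dot z^{l+1}=W^{l+1}\dot h^l$. They satisfy
$$\|\dot h^l\|\le C\|e\|_1,\qquad\sum_{j\le l}b^j\cdot e^j=b^l\cdot\dot h^l=(D^{l+1}b^{l+1})\cdot\dot z^{l+1}.\tag{2}$$

Call $x$ *regular* if all $|z^l_i|,|b^l_i|\le Q$ and if, for every $e$ with $\|e\|_0,\|e\|_1\le m^{0.01}$,
$$\|z^l[e]-z^l\|_\infty,\ \|\dot z^l\|_\infty\le m^{-0.4},\qquad\Big|f[e]-f_0-\sum_lb^l\cdot e^l\Big|\le m^{-0.1}.\tag{3}$$

**Lemma A.2 (Expansion).** *Each fixed $x$ is likely to be regular. At a regular $x$, every admissible $\delta$ satisfies*
$$\|h^l(x;\hat\theta_{\rm s}+\delta)-\bar h^l\|_\infty\le Km^{-0.4},\qquad|f(x;\hat\theta_{\rm s}+\delta)-f_0-S_\delta|\le2m^{-0.1}.$$

*Proof.* Given the lower layers, the $z^l_i$ are i.i.d. centered Gaussians. By Lemma A.1, their variance is likely in $[1/2,2]$. Each $b^l_i$ is the inner product of $a$ with an independent vector of norm $O(1)$. So the bounds by $Q$ are likely. With $\kappa=m^{-0.46}$, it is also likely that at most $C\kappa m$ neurons per layer have $|z^l_i|\le\kappa$.

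Fix $e$. Given the lower layers, each coordinate of $z^l[e]-z^l$ and of $\dot z^l$ is a centered Gaussian with standard deviation $O(m^{-0.49})$. All are at most $\kappa$ in absolute value, except with probability $\exp(-cm^{0.06})$.

The remainder $R^l=\phi(z^l[e])-\phi(z^l)-D^l\dot z^l$ obeys $R^1=0$ and
$$R^l=D^lW^lR^{l-1}+\big[\phi(z^l[e])-\phi(z^l)-D^l(z^l[e]-z^l)\big].$$
The bracket has entries at most $\kappa$, and vanishes where $|z^l_i|>\kappa$. Hence $\|R^L\|\le C\kappa^{3/2}m^{1/2}=Cm^{-0.19}$. Since $a$ is independent of $R^L$, we have $|a\cdot R^L|\le m^{-0.15}$ except with probability $\exp(-cm^{0.08})$. By (2), $a\cdot R^L$ is the last error in (3).

Take a union bound over the $\exp(O(m^{0.01}\log m))$ allowed vectors $e$ with entries in $m^{-1}\mathbb Z$. Rounding any other $e$ moves it by at most $m^{-0.99}$ in $\ell_1$. This changes each quantity in (3) by $O(m^{-0.49})$, which proves regularity.

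Now let $\tilde h^l=h^l(x;\hat\theta_{\rm s}+\delta)$ and $e^l=\tilde h^l-\phi(W^l\tilde h^{l-1})$. This $e$ is supported on the modified neurons. Also $W^l\tilde h^{l-1}=z^l[e]$, which involves only $e^1,\dots,e^{l-1}$. Apply (3) inductively to these initial segments. It gives
$$\|\tilde h^l-\bar h^l\|_\infty\le m^{-0.4}+Q\|\tilde h^{l-1}-\bar h^{l-1}\|_\infty\le(2Q)^lm^{-0.4},$$
and keeps $\|e\|_1\le K\le m^{0.01}$. Finally,
$$f(x;\hat\theta_{\rm s}+\delta)=f[e]+\sum_i\big(\bar a_i\tilde h^L_i-a_i\phi(z^L_i[e])\big),$$
with at most $s$ nonzero summands. Apply (3), then replace $\tilde h$ by $\bar h$ and $z[e]$ by $z$. The total error is at most $m^{-0.1}+K^2m^{-0.4}$. ∎

The next lemma is a form of Stein's identity that needs only one draw of a correlated Gaussian vector.

**Lemma A.3 (Gaussian Probe).** *Let $\zeta\sim N(0,\Gamma)$ in $\mathbb R^I$ with $\Gamma\succeq\lambda\,\mathrm{Id}$, and let $p=\Gamma^{-1}\zeta$. There are variables $\Delta_t$ with conditional mean $-\lambda p_t$ and conditional variance at most $2\lambda$ given $\zeta$, such that the following holds. For any fixed Lipschitz functions $F_t$ bounded by $1/\gamma$,*
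$$\Big|\big\langle p_tF_t(\zeta_t)-\mathbb E[F_t'(\zeta_t+\Delta_t)\mid\zeta]\big\rangle\Big|\le\gamma$$
*with probability at least $1-2\exp(-cn\gamma^{10})$.*

*Proof.* Write $\zeta=\zeta'+\sqrt\lambda\,\xi$, where $\zeta'\sim N(0,\Gamma-\lambda\,\mathrm{Id})$ and $\xi$ is an independent standard Gaussian vector. Let $\xi'$ be another independent standard Gaussian vector, and set $\Delta=\sqrt\lambda(\xi'-\xi)$. Consider
$$X=\sum_t\Big(\lambda^{-1/2}\xi_tF_t(\zeta_t)-\mathbb E_{\xi'}F_t'(\zeta_t'+\sqrt\lambda\,\xi'_t)\Big).$$
Given $\zeta'$, the summands are independent. They are centered by Gaussian integration by parts, and have sub-Gaussian norm $O(\gamma^{-4})$. Thus $\mathbb Ee^{vX}\le\exp(Cv^2n\gamma^{-8})$ for all real $v$. By Jensen's inequality, $\mathbb E[X\mid\zeta]$ satisfies the same bound.

Since $\mathbb E[\xi\mid\zeta]=\sqrt\lambda\,p$, the average in the lemma equals $\mathbb E[X\mid\zeta]/n$. Chernoff's bound gives the probability. The moments of $\Delta$ follow because conditioning does not increase a Gaussian variance. ∎

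**Lemma A.4 (Hidden-Neuron Labels).** *There is a likely event for the weights and the first $n$ inputs, not depending on the target, on which the following is likely over the responses. For every neuron $(l,i)$ and every $\psi\in\mathcal V_{l-1}$,*
$$|\langle(\hat y-h^{\circ l}_i)\psi\rangle|\le C\gamma\quad(l<L),\qquad|\langle(\hat y-a^\circ_ig)\psi\rangle|\le C\gamma\quad(l=L).$$
*Here $g_t\in[0,1]$ does not depend on $\psi$, and $|g_t-1\{u^{\circ L}_i(x_t)>0\}|\le\gamma$ whenever $|u^{\circ L}_i(x_t)|>\gamma$.*

*Proof.* Fix the inputs. It is likely that all are regular and that Lemma A.1 holds on $I$. Fix a neuron, a grid pair $(\delta^\circ,\mu^\circ)$ and a formula $\psi$. Use (2) and (3) with $e^j=h^{\circ j}-h^j$.

*Case $l<L$.* Let $\mathcal F$ be generated by $W^{l+1}(\mathrm{Id}-\omega\omega^\top)$ and all weights outside $W^{l+1}$. The vector $\omega$ depends only on $W^1,\dots,W^l$. So $W^{l+1}\omega\sim N(0,\frac2m\mathrm{Id})$ is independent of $\mathcal F$.

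Because $\omega\perp h^l(x_t)$, the whole forward pass at each $x_t$, $t\in I$, is $\mathcal F$-measurable. So are the side neurons, $\psi$, $\dot h^l$ and the $b^j$ with $j>l$. Therefore
$$\zeta_t=(W^{l+1}\omega)\cdot(D^{l+1}b^{l+1})(x_t)$$
defines a vector with conditional law $N(0,\Gamma)$. Splitting $W^{l+1}$ in (2) gives the exact identity
$$S^\circ(x_t)+\mu^\circ=A_t+\beta_t\zeta_t,\qquad\beta_t=\omega\cdot\dot h^l(x_t),\tag{4}$$
where $A_t$ and $\beta_t$ are $\mathcal F$-measurable.

By Lemma A.1, the projection of $\mathbf 1_i$ onto the span of the $h^l(x_t)$ has squared norm at most $2nQ^2/(m\lambda)\le m^{-0.9}$. Hence $\|\omega-\mathbf 1_i\|\le2m^{-0.45}$. Then (2) and (3) give
$$|\beta_t-(h^{\circ l}_i-h^l_i)(x_t)|\le2m^{-0.4}.\tag{5}$$

*Case $l=L$.* Let $\mathcal F$ be generated by all weights except row $i$ of $W^L$. Again $\zeta$ has conditional law $N(0,\Gamma)$. By (2),
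$$S^\circ=\sum_k\big(a_kD^L_{kk}\dot z^L_k+a_k^\circ h^{\circ L}_k-a_kh^L_k\big).$$
The terms with $k\ne i$ are $\mathcal F$-measurable, and $|\dot z^L_i|\le m^{-0.4}$. Thus
$$S^\circ(x_t)+\mu^\circ+a_ih^L_i(x_t)=A_t+a^\circ_i\phi(\zeta_t+\beta_t)+O(m^{-0.4}),\tag{6}$$
where $A_t$ and $\beta_t=\delta^{\circ L}_i\cdot h^{\circ,L-1}(x_t)$ are $\mathcal F$-measurable.

*Applying the probe.* In both cases it is likely that $|\zeta_t|\le Q$ and $|p_t|\le Q\gamma^{-3}$ for all $t\in I$. Then $|A_t|\le K^2$ and $|\beta_t|,|\psi(x_t)|\le K$. Chebyshev's inequality also gives $\Pr(|\Delta_t|>\gamma\mid\zeta)\le8\gamma^4$.

Clip $A_t$, $\beta_t$ and $\psi(x_t)$ at these bounds, which preserves measurability. Let $F_t$ be $\psi(x_t)$ times the right side of (4) or (6), without the error term and with $\zeta_t$ clipped to $[-2Q,2Q]$. Then $|F_t|\le K^4\le1/\gamma$, and Lemma A.3 applies given $\mathcal F$. With (5), it yields
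$$\langle p(S^\circ+\mu^\circ)\psi\rangle=\langle(h^{\circ l}_i-h^l_i)\psi\rangle+O(\gamma)\qquad(l<L),$$
$$\langle p(S^\circ+\mu^\circ+a_ih^L_i)\psi\rangle=\langle a^\circ_ig\psi\rangle+O(\gamma)\qquad(l=L).$$
Here
$$g_t=\Pr\big(u^{\circ L}_i(x_t)+\Delta_t>0,\ |\zeta_t+\Delta_t|<2Q\ \big|\ \zeta,\mathcal F\big)$$
has the stated properties. By (1), a union bound covers all neurons, formulas and grid pairs. This is why the target may depend on the weights.

*The responses.* At a regular input, Assumption 3.3 and Lemma A.2 give $|\mu|\le K/2$ and $\mathbb E[(y-f_0)^2\mid x]\le K^2$. Clipping therefore changes the conditional mean by at most $K^2\gamma^6$. Together with Lemma A.2 and the rounding bound,
$$|\mathbb E[r_t\mid x_t]-S^\circ(x_t)-\mu^\circ|\le\gamma^5.$$
Since $|p_t\psi(x_t)|\le\gamma^{-4}$, this bias contributes at most $\gamma$. Hoeffding's inequality bounds $|\langle p(r-\mathbb E[r\mid x])\psi\rangle|$ by $\gamma$, except with probability $2\exp(-cn\gamma^{22})$. Since $n\gamma^{22}\ge\gamma^{-5L-8}$, another union bound using (1) finishes the proof. ∎

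**Lemma A.5 (Fitting the Neurons).** *Suppose the first $n$ inputs are regular and the conclusion of Lemma A.4 holds. Let $\alpha_i$ be a grid value within $\gamma$ of $a^\circ_i$. Then*
$$\langle(\hat h^l_i-h^{\circ l}_i)^2\rangle^{1/2}\le K^2\sqrt\gamma\quad(l<L),\qquad|a^\circ_i|\,\big\langle|h^{\circ L}_i-\hat g_{i,\alpha_i}u^{\circ L}_i|\big\rangle\le K^3\sqrt\gamma.$$

*Proof.* Lemma A.4 gives $\|\nabla(w)\|_\infty\le3K^2$, so each objective varies by at most $K^3$ on its ball. The links are $(Q/\gamma)$-Lipschitz and $|(w'-w)\cdot\hat h^{l-1}|\le K$. Each step therefore lowers the objective by at least $\gamma^4-QK^2\gamma^5/2\ge\gamma^4/2$. So the method stops before its step limit, and
$$\nabla(\hat w)\cdot(\hat w-\delta^{\circ l}_i)\le\gamma.\tag{7}$$
Dropping the neuron's indices from $u$, we also have
$$(\hat w-\delta^{\circ l}_i)\cdot\hat h^{l-1}=(\hat u-u^\circ)+\delta^{\circ l}_i\cdot(h^{\circ,l-1}-\hat h^{l-1}).\tag{8}$$

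Let $E_l=\max_i\langle(\hat h^l_i-h^{\circ l}_i)^2\rangle^{1/2}$, so that $E_0=0$. For $l<L$, (7) and Lemma A.4 give
$$\big\langle(\phi(\hat u)-\phi(u^\circ))\,(\hat w-\delta^{\circ l}_i)\cdot\hat h^{l-1}\big\rangle\le K\gamma.$$
Use (8), Cauchy–Schwarz and $(\phi(u)-\phi(u'))(u-u')\ge(\phi(u)-\phi(u'))^2$. This gives $E_l^2\le K\gamma+QE_lE_{l-1}$. Hence $E_l\le\sqrt{K\gamma}+QE_{l-1}$, which proves the first bound.

For $l=L$, put $J=\varrho(\hat u)-g\in[-1,1]$. Now (7), (8) and Lemma A.4 give
$$|\alpha_i|\,\langle J(\hat u-u^\circ)\rangle\le CK\gamma+Q^2E_{L-1}.$$
We have $J\ge0$ when $\hat u\ge\gamma$, and $J\le0$ when $\hat u\le0$. So $J\hat u\ge-\gamma$. Also
$$-Ju^\circ=(g-1\{u^\circ>0\})u^\circ+(1\{u^\circ>0\}-\varrho(\hat u))u^\circ\ge-K\gamma+|\phi(u^\circ)-\varrho(\hat u)u^\circ|.$$
Add these two inequalities. Replacing $|\alpha_i|$ by $|a^\circ_i|$ costs at most $K\gamma$, and the second bound follows. ∎

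### A.3 Proof of Theorem 3.5

Every event below either does not depend on the target or is conditionally likely given the weights and the target. By Section A.1, this gives the order of quantifiers in the theorem.

**From the sample to the population.** Call $x$ *light* if the ball of radius $2\gamma$ around it has mass at most $\gamma/n$. Any ball of radius $\gamma$ containing a light point has mass at most $\gamma/n$. Given the earlier inputs, the probability that $x_t$ is light and discarded is therefore at most $\gamma$. By Azuma's inequality, it is likely that at most $2\gamma n$ light inputs are discarded.

Fix the weights and the target. Restrict the two absolute errors of Lemma A.5 to light regular inputs, and let $\hat u$ range over $\mathcal U_l$. These functions are bounded by $K^2$. By Hoeffding's inequality and (1), it is likely that all their sample means are within $\gamma$ of their expectations. Writing $\mathbb E'$ for the integral over light regular inputs, we obtain
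$$\mathbb E'|\hat h^l_i-h^{\circ l}_i|\le2K^2\sqrt\gamma\quad(l<L),\qquad|a^\circ_i|\,\mathbb E'|h^{\circ L}_i-\hat g_{i,\alpha_i}u^{\circ L}_i|\le2K^3\sqrt\gamma.\tag{9}$$

**Exceptional inputs.** A fixed input that is not light lies in $U$ with probability at most $(1-\gamma/n)^{n^2}\le e^{-\gamma n}$.

For fixed $x,x'$ with $\|x-x'\|\le2\gamma$, each $z^l_i(x)-z^l_i(x')$ is conditionally a centered Gaussian with standard deviation $O(\gamma)$. So it is likely that all these differences are at most $Q\gamma$.

Hence it is likely that, outside a set of $P$-mass $e^{-cQ^2}$, every input is regular and of one of two kinds:

- it is light and lies in $U$; or
- it lies in a cell whose center is regular and has all preactivations within $Q\gamma$ of its own.

All functions being compared are bounded by $m^C$. The exceptional set thus contributes at most $\gamma$ to each error.

Under the hypothesis of part (ii), every input is light. That part now follows from (9), Lemma A.2 and the rounding bound.

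**Approximating a head.** Let $q$ be a head. At regular inputs, $q-f_0$ is within $\gamma$ of
$$q^\circ=S^\circ+v_0+\sum_{l<L}v^l\cdot h^{\circ l}+\sum_iv^L_ia^\circ_ih^{\circ L}_i,$$
where $S^\circ$ is written as a sum over the at most $s$ modified neurons.

On $U$, replace $h^{\circ l}_i$ by $\hat h^l_i$ for $l<L$. Replace $h^{\circ L}_i$ by $\hat g_{i,\alpha_i}(z^L_i+\delta^{\circ L}_i\cdot\hat h^{L-1})$. The result is a combination of features with coefficient norm at most $K$. By (9), its $L^1$ error is at most $K^4\sqrt\gamma=1/K$.

On a cell, keep the factors $b^l_i(x)$ and evaluate everything else at the center. This gives a combination of that cell's features with coefficient norm at most $K$. Each side neuron moves by at most $K\gamma$, so the error is at most $K^2\gamma$.

The total coefficient norm is at most $K(n^2+1)\le n^3$. Some feasible predictor of Step 4 is therefore within $2/K$ of $q$ in $L^1(P)$. Since $\rho_\tau$ is 1-Lipschitz, its risk is at most $\mathcal R_\tau(q)+2/K$.

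**The last regression.** There are at most $m^3$ features, each bounded by $K^3$. Subtract the loss of $f_0$, so that all loss differences are bounded by $n^3K^3$. Symmetrization, contraction and McDiarmid's inequality make it likely that their uniform deviation on the third sample is at most
$$Cn^3K^3Q/\sqrt{n^7}\le\gamma.$$
This holds for all $\tau$ at once, because $\rho_\tau(u)=|u|/2+(\tau-\frac12)u$. Hence
$$\mathcal R_\tau(\hat q_\tau)\le\mathcal R_\tau(q)+2/K+3\gamma\le\mathcal R_\tau(q)+\varepsilon.$$

The sample size and the required width $n^{100}$ are both $Q^{O(L^2)}$. Steps 1–3 take $\mathrm{poly}(m)$ operations, and so does Step 4 by the subgradient method. Finally, $e^{-cQ^2}\le1/m$. ∎

## B Proof of Proposition 4.1

**The circuit.** Let $x=(1,\xi/\sqrt k)/\sqrt2$ with $\xi$ uniform on $\{\pm1\}^k$. For $J\subseteq\{1,\dots,k\}$, let $T=\sum_{j\in J}(1-\xi_j)/2$. Then
$$\pi_J:=1\{T\text{ is odd}\}=\phi(T)+2\sum_{j=1}^{k-1}(-1)^j\phi(T-j).$$
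Each $T-j$ is linear in $x$ with coefficients at most $2k$. So $\pi_J$ is computed by $k$ neurons in the first layer and one neuron in each later layer, using at most $3k^2$ weights.

Let $\delta^\star$ add this circuit with all its hidden weights multiplied by $A=k^4$, and set its output weight to $1$. Take $s=3k^2$, $B=2k^5$, $\sigma=2A^L$, and let $m$ be a large enough polynomial in $k$.

With probability $1-o(1)$, all $2^k$ inputs are regular. By the sub-Gaussian tails in the proof of Lemma A.2, the circuit's neurons also have $|z^l_i|,|b^l_i|\le k$ at all of them. In the side network, the first-layer neurons equal $A\phi(T-j)+O(k)$. The neuron in layer $l\ge2$ equals $A^l\pi_J+O(A^{l-1}k^2)$. The terms of $S_{\delta^\star}$ with $l<L$ total $O(A^{L-1}k^3)$. Lemma A.2 gives, uniformly in $J$ and $x$,
$$f(x;\theta^\star)-f_0(x)=A^L\big(\pi_J(x)+O(1/k)\big).\tag{10}$$

**(a)** We use the usual dimension argument for parities (see Daniely & Malach, 2020). The $2^k$ functions $2\pi_J-1$ are orthonormal. Their squared projections onto the span of $V$ and $1$ sum to at most $2^{k-1}$. So some $\pi_J$ is at distance at least $1/(2\sqrt2)$ from $V$. Now apply (10).

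**(b)** Let $\ell\in\{0,1\}$ be an LPN label. Independently, let $u=1$ with probability $2/3$ and $u=1/4$ otherwise. Draw the frozen network and set
$$y=f_0(x)+A^L\big(\tfrac12+(2\ell-1)u\big).$$
The conditional medians of $(y-f_0)/A^L$ form the interval $[3/4,3/2]$ when $\pi_J=1$, and $[-1/2,1/4]$ when $\pi_J=0$. By (10), $f(x;\theta^\star)$ is a conditional median.

At $\tau=1/2$, a prediction on the wrong side of $f_0+A^L/2$ has conditional excess risk at least $A^L/16$. Thresholding the algorithm's output therefore predicts $\pi_J$ with error below $1/10$.

**(c)** With zero frozen matrices and $A=1$, the network equals $\pi_J$. The response $y=2\ell-\frac12$ has conditional mean $\pi_J$. Its conditional median $2\pi_J-\frac12$ is a head. A prediction on the wrong side of $1/2$ has conditional excess risk at least $1/4$. So thresholding has error at most $4\varepsilon<1/10$.

**The last claim.** Take a Gaussian network of width $m=\lceil k^{1/\beta}\rceil$. Cancel every frozen weight entering or leaving the circuit's $k+L-1$ neurons, and add the circuit with $A=1$. This changes $O(mk)=O(m^{1+\beta})$ weights, each by $O(k)$ with probability $1-o(1)$. The network now equals $\pi_J$ plus a known function that does not depend on $J$. Add that function to the responses in (c), and the same reduction applies. ∎
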